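# Reweighted Gibbs Gradient Descent: Optimal Langevin Time under a Log-Sobolev Inequality

Claude

*Autonomous unpublished manuscript*

## Abstract

Objectives whose gradient depends on expectations under a parametric Gibbs law are often minimized by letting Langevin particles follow the parameter. For nonconvex objectives, the known guarantee for this scheme, Gibbs gradient descent (GGD), is a squared gradient norm of order $1/T$ after Langevin time $T$. We show that reweighting the particles improves this to $1/T^2$ up to logarithms, and that this exponent is optimal in high dimension. We assume a uniform log-Sobolev inequality together with Lipschitz and fourth-moment conditions. We consider methods that steer $n$ exact Langevin diffusions, started from the initial Gibbs law, and resample or otherwise relocate them at most once per relaxation time. For small $\varepsilon$ and an initial gap $1\le\Delta\le1/\varepsilon$, the minimax time to reach an $\varepsilon$-stationary point is $\Theta\big(\Delta/(\varepsilon\sqrt{\log n})\big)$, with universal constants, when $\varepsilon^{-20}\le n\le e^{c\Delta^2/\varepsilon^2}$. For every smaller $n$, it is $\frac{\Delta}{\varepsilon}\big(1+\frac1{n\varepsilon^2}\big)$ up to logarithms. In contrast, infinite-particle GGD needs time $\Omega(\Delta/\varepsilon^2)$ on the same class, whatever its stepsize schedule.

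## 1 Introduction

Maximum marginal likelihood, the training of energy-based models and the reward tuning of samplers share one structure. A potential $V:\mathbb R^d\times\mathbb R^p\to\mathbb R$ defines Gibbs laws $\pi(\theta)=e^{-V(\cdot,\theta)}/Z_\theta$. One minimizes a possibly nonconvex function $\ell$ whose gradient has the *finite-observable* form

$$\nabla\ell(\theta)=H_\theta(m(\theta)),\qquad m(\theta):=\mathbb E_{\pi(\theta)}[\Phi^\theta],\tag{1}$$

for a vector of observables $\Phi^\theta$ and a known map $H_\theta$. The expensive part is usually waiting for a Markov process to produce samples from $\pi(\theta)$.

**Gibbs gradient descent.** Marion et al. (2025) update the sampler and the parameter simultaneously. With infinitely many particles and a stepsize schedule $\alpha_t\ge0$, their scheme is

$$dX_t=-\nabla_1V(X_t,\theta_t)\,dt+\sqrt2\,dB_t,\qquad \dot\theta_t=-\alpha_tH_{\theta_t}\big(\mathbb E[\Phi^{\theta_t}(X_t)]\big).\tag{2}$$

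Zekri, Korba and Boullé (2026) call it Gibbs gradient descent. Under a log-Sobolev inequality they bound its time-averaged squared gradient by $O(1/T)$, and they give the bound $O(1/T+1/n)$ for $n$ particles. They observe that $1/T$ agrees with the lower bound of Carmon et al. (2020a), while noting that the latter concerns discrete-time methods.

That lower bound counts parameter updates, whereas $T$ measures how long the sampler runs. This leaves open the question that motivates single-loop methods: *how much Langevin time does optimization require, and how much of it can be traded for particles?*

**Why $1/T$ can be beaten.** A descent path along which $\|\nabla\ell\|\ge\varepsilon$ has length $O(\Delta/\varepsilon)$, where $\Delta$ is the initial gap. Unweighted particles lag behind a moving target, and the lag biases the gradient. GGD therefore travels along this path at speed $O(\varepsilon)$. Importance weights remove the bias. We prove that a large weighted population can travel at speed of order $\sqrt{\log n}$, and that the resulting time is optimal.

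**Contributions.** Our results hold for the problem class of Section 2.2 and the methods of Section 2.3, which relocate particles at most once per relaxation time.

1) For $\varepsilon^{-20}\le n\le e^{c\Delta^2/\varepsilon^2}$, we determine the minimax Langevin time up to universal constants. It is $\Delta/(\varepsilon\sqrt{\log n})$, whereas (2) needs $\Omega(\Delta/\varepsilon^2)$ under every schedule.
2) For all smaller $n$, we determine it up to logarithms. About $\varepsilon^{-2}$ particles, the number that the bound $1/T+1/n$ already calls for, suffice for the quadratic speed-up.
3) We prove the lower bound directly for continuously observed diffusions. It allows arbitrary weights, control variates, momentum and memory.
4) Under a Polyak–Łojasiewicz inequality and with $n\ge\varepsilon^{-20}$, we bound the Langevin time independently of the accuracy $\varepsilon$.

**Organization of the paper.** Section 2 reviews earlier work and sets up the model. Section 3 states the results and Section 4 describes the two algorithms. All proofs are in the appendix.

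## 2 Preliminaries

### 2.1 Related work

Unweighted particle schemes are studied by Kuntz et al. (2023), Caprio et al. (2025), Marion et al. (2025) and Zekri et al. (2026). Zhang and Akyildiz (2026) treat general optimizers and diffusions under a joint contractivity condition.

Optimizing with reweighted Markov chain samples goes back to Geyer and Thompson (1992). Sequential Monte Carlo (SMC) versions were developed by Carbone et al. (2023) and Cuin et al. (2026), and the latter is the closest algorithmic work. It proves a per-iteration rate for the recursion with exact expectations, under a Polyak–Łojasiewicz inequality. It leaves open the finite-particle analysis, in which the targets depend on the particles. Its Gaussian formula for the effective sample size already suggests the scale $\sqrt{\log n}$. The use of hypercontractivity to stabilize SMC along a prescribed path is due to Eberle and Marinelli (2013) and Schweizer (2012).

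In convex optimization, Carmon et al. (2020b) study oracles that optimize over a ball, and Carmon et al. (2023) reweight Gaussian samples to reduce parallel depth. Our second algorithm uses the recursive estimator of Fang et al. (2018). The exponent $3$ in its sample count is familiar from variance-reduced optimization (Arjevani et al., 2023) and policy gradients (Paczolay et al., 2026). Our subject is the time for which the sampler must run.

The lower bound builds on the chains of Nemirovski (1994) and Carmon et al. (2020a). Placing noise on the last open link follows Arjevani et al. (2023). Encoding a direction in a table of weakly biased signs is the "dense weak hiding" of Peng et al. (2026). We add a Gibbs construction in which continuously controlled diffusions need constant time to pass each link.

### 2.2 Regularity assumptions

A law $\pi$ satisfies the log-Sobolev inequality (LSI) with constant $\mu$ if $\mathrm{KL}(q\|\pi)\le\frac1{2\mu}\int\|\nabla\log(q/\pi)\|^2dq$ for all $q$. We take $V$ of class $C^2$ with each $\nabla_1V(\cdot,\theta)$ Lipschitz. This only ensures well-posedness, and the Lipschitz constant enters no bound.

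**Definition 2.1 (Problem class).** *The class $\mathcal G(\Delta)$ consists of the problems of the form (1), in any dimensions and with an initial point $\theta_0$, such that for all $\theta$ and $x$:*

* *(A1) $\pi(\theta)$ satisfies the LSI with constant $1$, and $\nabla_2V(\cdot,\theta)$ is $1$-Lipschitz;*
* *(A2) $H_\theta$ and $\theta'\mapsto\Phi^{\theta'}(x)$ are $1$-Lipschitz, and $\mathbb E_{\pi(\theta)}\|\Phi^\theta-m(\theta)\|^4\le1$;*
* *(A3) $\nabla\ell$ is $1$-Lipschitz and $\ell(\theta_0)-\inf\ell\le\Delta$.*

Representation (1) and condition (A1) follow Zekri et al. (2026), except that we require the LSI at every parameter. Conditions (A2) and (A3) replace their Lipschitz condition in the measure argument.

The constants $1$ are a choice of units. Suppose the constants in (A1) are $\mu$ and $L_X$, and the fourth moment is at most $\sigma^4$. After enlarging $\sigma$, the Lipschitz constants of $\nabla\ell$ and $\theta\mapsto\Phi^\theta(x)$ are at most $\sigma L_X/\sqrt\mu$. Now multiply $x$ by $\sqrt\mu$, time by $\mu$, $\theta$ by $L_X/\sqrt\mu$, $\Phi$ by $1/\sigma$ and $\ell$ by $L_X/(\sigma\sqrt\mu)$. This gives Definition 2.1. One unit of time is thus one relaxation time $1/\mu$, and a time $\Delta/\varepsilon$ reads $L_X\Delta/(\mu^{3/2}\varepsilon)$ in the original units.

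### 2.3 Langevin methods

**Definition 2.2 (Langevin method).** *An $n$-particle Langevin method with horizon $T$ knows $H$, $\theta_0$ and the dimensions. It runs*

$$dX^i_t=-\nabla_1V(X^i_t,\vartheta^i_t)\,dt+\sqrt2\,dB^i_t,\qquad 1\le i\le n,\quad 0\le t\le T,$$

*from independent draws of $\pi(\theta_0)$, with independent Brownian motions, under the following rules.*

* *It observes the trajectories. At each visited point $x$, it observes $V(x,\theta)$ and $\Phi^\theta(x)$ for all $\theta$, with any derivatives that exist.*
* *It may reset each $\vartheta^i$ arbitrarily on a finite time grid, which it may choose as fine as it likes.*
* *At each positive integer time it may relocate each particle once, to a point of its choice or to a fresh draw of $\pi(\theta_0)$.*

*Its decisions and its output $\hat\theta$ are measurable functions of past observations and of an independent random seed.*

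This covers finite-particle GGD with gridded parameter updates, its control-variate and momentum versions, and SMC with one resampling per unit of time. An algorithm that evaluates $V$ and $\Phi$ at $n$ points of its choice in each of $T$ rounds is also a Langevin method.

Let $T^\star(\varepsilon,n)$ be the infimum of the horizons for which some method achieves $\mathbb P(\|\nabla\ell(\hat\theta)\|\le\varepsilon)\ge2/3$ on every problem in $\mathcal G(\Delta)$.

## 3 Analysis of the Langevin time

Throughout, $c,C,\varepsilon_0$ are positive universal constants, and we assume

$$0<\varepsilon\le\varepsilon_0,\qquad 1\le\Delta\le1/\varepsilon.\tag{3}$$

### 3.1 Unweighted case

We first show that no tuning takes (2) beyond the rate $1/T$.

**Proposition 3.1 (Limit of GGD).** *Under (3), there is a marginal likelihood problem in $\mathcal G(\Delta)$ with $d=p=1$ and the following property. For every locally bounded schedule $\alpha_t\ge0$, the flow (2) started from $X_0\sim\pi(\theta_0)$ satisfies $|\ell'(\theta_t)|=2\varepsilon$ for all $t\le\Delta/(32\varepsilon^2)-1$.*

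### 3.2 Many-particle case

**Theorem 3.1 (Optimal Langevin time).** *Assume (3) and $\varepsilon^{-20}\le n\le\exp(c\Delta^2/\varepsilon^2)$. Then*

$$\frac{c\,\Delta}{\varepsilon\sqrt{\log n}}\ \le\ T^\star(\varepsilon,n)\ \le\ \frac{C\,\Delta}{\varepsilon\sqrt{\log n}}.$$

The upper limit on $n$ is the point where both sides fall to a constant number of relaxation times. We have not optimized the exponent $20$.

The method behind the upper bound makes $O(\Delta/\varepsilon^2)$ parameter updates, in agreement with Carmon et al. (2020a). Many of these updates share one relaxation time of the sampler.

When the descent path is short, the gain is larger.

**Corollary 3.1 (Polyak–Łojasiewicz objectives).** *Assume (3) and $n\ge\varepsilon^{-20}$, and fix $\nu\in(0,1]$. There is a Langevin method with horizon $1+C\sqrt{\Delta/(\nu\log n)}$ that finds an $\varepsilon$-stationary point, with probability at least $2/3$, on every problem in $\mathcal G(\Delta)$ satisfying $\|\nabla\ell\|^2\ge2\nu(\ell-\inf\ell)$.*

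Here higher accuracy costs more particles but no more Langevin time.

### 3.3 Arbitrary number of particles

**Theorem 3.2 (Time–particle trade-off).** *Assume (3). For every $n\ge1$,*

$$T^\star(\varepsilon,n)\le C\log^2(1/\varepsilon)\,\frac\Delta\varepsilon\Big(1+\frac1{n\varepsilon^2}\Big).$$

**Theorem 3.3 (Lower bound).** *Assume (3) and $1\le n\le\exp(c\Delta^2/\varepsilon^2)$. Then*

$$T^\star(\varepsilon,n)\ge\frac{c\,\Delta}{\varepsilon\sqrt{\log(n/\varepsilon)}}\Big(1+\frac1{n\varepsilon^2\log^3(n/\varepsilon)}\Big).$$

*The bound holds already for regularized reward objectives with smooth bounded observables and a Gaussian family $\pi(\theta)$ known to the method, in dimensions $d,p=O\big(\Delta\sqrt{\log(n/\varepsilon)}/\varepsilon\big)$.*

Theorem 3.3 contains the lower half of Theorem 3.1. For $\Delta=1$ and $n$ at most polynomial in $T$, Theorems 3.2 and 3.3 show that the best achievable squared gradient norm is, up to logarithms,

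$$\frac1{T^2}+\frac1{(nT)^{2/3}}.$$

Additional particles reduce the time proportionally until $n\approx\varepsilon^{-2}$, and only logarithmically afterwards.

## 4 Reweighted GGD

Both algorithms take normalized steps. Given estimates $\hat m_k$ of $m(\theta_k)$, set

$$\widehat\Gamma_k=H_{\theta_k}(\hat m_k),\qquad\theta_{k+1}=\theta_k-\eta\,\frac{\widehat\Gamma_k}{\|\widehat\Gamma_k\|},\qquad\eta=\frac\varepsilon{20},\qquad M=\Big\lceil\frac\Delta{\eta^2}\Big\rceil,\tag{4}$$

with $0/0=0$. The output is drawn uniformly from $\theta_0,\dots,\theta_{M-1}$. The whole path has length at most $M\eta=O(\Delta/\varepsilon)$. The two algorithms differ in how they produce $\hat m_k$.

### 4.1 Persistent islands

Split the particles into $M$ islands of $N$ particles each. Every island follows the parameter path but is read only once. The path an island has followed is therefore independent of its own randomness.

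**Algorithm 1.** Fix a speed $v\ge\eta$, let $J=\lfloor v/\eta\rfloor$, and write $\vartheta_j=\theta_{jJ}$. Run all particles at $\theta_0$ for one unit of time. Then, for $j=0,1,\dots$, until all islands have been read:

1. For $k=jJ,\dots,(j+1)J-1$, let $\hat m_k$ be the average of $\Phi^{\theta_k}$ over island $k$, with weights proportional to $e^{V(\cdot,\vartheta_j)-V(\cdot,\theta_k)}$. Compute $\theta_{k+1}$.
2. Resample each unread island multinomially, with weights proportional to $e^{V(\cdot,\vartheta_j)-V(\cdot,\vartheta_{j+1})}$.
3. Run the unread islands at $\vartheta_{j+1}$ for two units of time.

**Proposition 4.1 (Tracking an adaptive path).** *Assume (A1) and (A2). Let $M,N\ge1$ and $0<\eta\le\min(1,v)$ be arbitrary. Let $\theta_{k+1}$ be any function of $\hat m_0,\dots,\hat m_k$ with $\|\theta_{k+1}-\theta_k\|\le\eta$. Then Algorithm 1 has horizon at most $1+4M\eta/v$, and*

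$$\mathbb P\Big(\max_{k<M}\|\hat m_k-m(\theta_k)\|>\eta\Big)\le\frac{6M^2e^{9v^2/4}}{\eta\sqrt N}.$$

The exponential factor involves the speed but not the distance travelled. This is what permits $v\asymp\sqrt{\log n}$.

### 4.2 A shared pool

With fewer particles, we turn samples at one parameter into nearly exact samples at nearby parameters.

**Proposition 4.2 (Samples along a path).** *Assume (A1). Consider a procedure that adaptively requests at most $Q$ fresh samples from laws $\pi(\theta)$. Suppose the successive requested parameters form a path from $\theta_0$ of length at most $S$. Then an $n$-particle Langevin method can simulate the procedure, within total variation $1/10$, with horizon*

$$C\log^2(Q+S+2)\,\big(1+S+Q/n\big).$$

To keep $Q$ small we estimate increments of $m$. Let $X\sim\pi(\theta)$ and $X'\sim\pi(\theta')$ be independent, let $U=V(\cdot,\theta')-V(\cdot,\theta)$, and define

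$$\mathsf D=\Phi^{\theta'}(X')-\Phi^\theta(X')+\big(\Phi^\theta(X')-\Phi^\theta(X)\big)\tanh\frac{U(X)-U(X')}2.\tag{5}$$

The last term averages over the exchange of the two samples, as in infinite swapping (Dupuis et al., 2012). It involves no normalizing constant.

**Lemma 4.1 (Increment estimator).** *Assume (A1) and (A2). If $\|\theta'-\theta\|\le\eta\le1/4$, then $\mathbb E\,\mathsf D=m(\theta')-m(\theta)$ and $\mathbb E\|\mathsf D\|^2\le121\eta^2$.*

**Algorithm 2.** Let $I=\lceil1/\eta\rceil$ and run (4) with the following estimates, obtaining all samples through Proposition 4.2.

1. If $I$ divides $k$, let $\hat m_k$ be the average of $\Phi^{\theta_k}$ over $\lceil2/\eta^2\rceil$ samples of $\pi(\theta_k)$.
2. Otherwise, request $242I$ samples of $\pi(\theta_{k-1})$ and then as many of $\pi(\theta_k)$. Let $\hat m_k$ be $\hat m_{k-1}$ plus the average of the resulting copies of (5).

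**Scope of the guarantee.** Both algorithms evaluate each particle position they use at no more than three parameters, so they do not exploit the unlimited evaluations allowed by Definition 2.2. Algorithm 2 uses the diffusion only to obtain independent samples with total variation error polynomially small in $\varepsilon$. Any discrete-time sampler of that accuracy can replace it. With $n\ge\varepsilon^{-2}$ parallel chains, that sampler is called in $O\big(\frac\Delta\varepsilon\log\frac1\varepsilon\big)$ rounds.

## 5 Conclusion

On the class $\mathcal G(\Delta)$, with enough particles, the Langevin time is governed by the length $\Delta/\varepsilon$ of the descent path, although the path consists of $\Delta/\varepsilon^2$ steps. Reweighting attains the optimal time, and the flow (2) is quadratically slower in the worst case.

**Limitations.** The constant-factor bound of Theorem 3.1 concerns exact diffusions initialized at $\pi(\theta_0)$. The lower bound limits relocations to one per relaxation time. It is proved for reward objectives in growing dimension, so particular subclasses may be easier. The algorithms need the constants of Definition 2.1, and we have not tested them numerically.

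## References

Y. Arjevani, Y. Carmon, J. C. Duchi, D. J. Foster, N. Srebro, and B. Woodworth. Lower bounds for non-convex stochastic optimization. *Math. Program.*, 199:165–214, 2023.

D. Bakry, I. Gentil, and M. Ledoux. *Analysis and Geometry of Markov Diffusion Operators*. Springer, 2014.

R. Caprio, J. Kuntz, S. Power, and A. M. Johansen. Error bounds for particle gradient descent, and extensions of the log-Sobolev and Talagrand inequalities. *J. Mach. Learn. Res.*, 26(103):1–38, 2025.

D. Carbone, M. Hua, S. Coste, and E. Vanden-Eijnden. Efficient training of energy-based models using Jarzynski equality. In *NeurIPS*, 2023.

Y. Carmon, J. C. Duchi, O. Hinder, and A. Sidford. Lower bounds for finding stationary points I. *Math. Program.*, 184:71–120, 2020a.

Y. Carmon, A. Jambulapati, Q. Jiang, Y. Jin, Y. T. Lee, A. Sidford, and K. Tian. Acceleration with a ball optimization oracle. In *NeurIPS*, 2020b.

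Y. Carmon, A. Jambulapati, Y. Jin, Y. T. Lee, D. Liu, A. Sidford, and K. Tian. ReSQueing parallel and private stochastic convex optimization. In *FOCS*, 2023.

J. Cuin, D. Carbone, Y. Tang, and O. D. Akyildiz. Efficient stochastic optimisation via sequential Monte Carlo. arXiv:2601.22003, 2026.

P. Dupuis, Y. Liu, N. Plattner, and J. D. Doll. On the infinite swapping limit for parallel tempering. *Multiscale Model. Simul.*, 10(3):986–1022, 2012.

A. Eberle and C. Marinelli. Quantitative approximations of evolving probability measures and sequential Markov chain Monte Carlo methods. *Probab. Theory Relat. Fields*, 155:665–701, 2013.

C. Fang, C. J. Li, Z. Lin, and T. Zhang. SPIDER: Near-optimal non-convex optimization via stochastic path-integrated differential estimator. In *NeurIPS*, 2018.

C. J. Geyer and E. A. Thompson. Constrained Monte Carlo maximum likelihood for dependent data. *J. R. Stat. Soc. B*, 54(3):657–699, 1992.

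J. Kuntz, J. N. Lim, and A. M. Johansen. Particle algorithms for maximum likelihood training of latent variable models. In *AISTATS*, 2023.

P. Marion, A. Korba, P. Bartlett, M. Blondel, V. De Bortoli, A. Doucet, F. Llinares-López, C. Paquette, and Q. Berthet. Implicit Diffusion: Efficient optimization through stochastic sampling. In *AISTATS*, 2025.

A. Nemirovski. On parallel complexity of nonsmooth convex optimization. *J. Complexity*, 10(4):451–463, 1994.

G. Paczolay, M. Papini, A. M. Metelli, I. Harmati, and M. Restelli. Sample complexity of variance-reduced policy gradient: weaker assumptions and lower bounds. arXiv:2610.03165, 2026.

Y. Peng, Z. Tang, and W. Jia. Dense weak hiding: Closing complexity gaps in nonconvex and PL finite-sum optimization under individual smoothness. arXiv:2609.00045, 2026.

N. Schweizer. Non-asymptotic error bounds for sequential MCMC and stability of Feynman–Kac propagators. arXiv:1204.2382, 2012.

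O. Zekri, A. Korba, and N. Boullé. Gibbs gradient descent: A Langevin approach to optimization. In *NeurIPS*, 2026.

J. J. Zhang and O. D. Akyildiz. Particle-based generalised stochastic optimisation. arXiv:2608.02844, 2026.

# Appendix

## A Notations

We write $q(f)=\int f\,dq$ and $\mathrm{TV}(q,q')=\sup_E|q(E)-q'(E)|$, so Pinsker's inequality reads $\mathrm{TV}\le\sqrt{\mathrm{KL}/2}$. Scalar functions act on vectors coordinatewise, $\odot$ is the coordinatewise product, and $\operatorname{sgn}0=1$. The universal constant $C$ may change from line to line.

## B Technical lemmas for proofs

Let $\pi$ satisfy the LSI with constant $1$, and let $P_t$ be its Langevin semigroup. We use three standard facts (Bakry et al., 2014, Sections 5.2 and 5.4).

* **Entropy decay.** $\mathrm{KL}(qP_t\|\pi)\le e^{-2t}\,\mathrm{KL}(q\|\pi)$.
* **Hypercontractivity.** $\|P_tf\|_{L^4(\pi)}\le\|f\|_{L^{4/3}(\pi)}$ whenever $e^{2t}\ge9$, in particular for $t=2$.
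* **Herbst's bound.** If $U$ is $s$-Lipschitz, then $\pi(e^{b(U-\pi(U))})\le e^{b^2s^2/2}$ for all real $b$. Hence $\pi(|U-\pi(U)|>t)\le2e^{-t^2/(2s^2)}$ and $\|U-\pi(U)\|_{L^4(\pi)}\le2s$.

**Lemma B.1 (Nearby Gibbs laws).** *Assume (A1). Let $\pi=\pi(\theta)$, $\pi'=\pi(\theta')$, $s=\|\theta'-\theta\|$, $U=V(\cdot,\theta')-V(\cdot,\theta)$ and $w=d\pi'/d\pi$. Then:*

1) *$U$ is $s$-Lipschitz.*
2) *$\pi(w^b)\le e^{b^2s^2/2}$ for $b>0$.*
3) *$\mathrm{KL}(\pi\|\pi')\le s^2/2$ and $0\le\pi(U)-\pi'(U)\le s^2$.*

*Proof.* Integrating $\nabla_2V$ along the segment from $\theta$ to $\theta'$ gives 1). By Jensen's inequality, $w=e^{-U}/\pi(e^{-U})\le e^{-(U-\pi(U))}$, so Herbst's bound gives 2). The LSI and $\|\nabla U\|\le s$ bound both $\mathrm{KL}(\pi\|\pi')$ and $\mathrm{KL}(\pi'\|\pi)$ by $s^2/2$. Their sum is $\pi(U)-\pi'(U)$, which gives 3). ∎

**Lemma B.2 (Normalized descent).** *Assume (A2) and (A3), and let $e_k=\|\hat m_k-m(\theta_k)\|$. The iterates (4) satisfy*

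$$\ell(\theta_{k+1})\le\ell(\theta_k)-\eta\|\nabla\ell(\theta_k)\|+2\eta e_k+\eta^2/2,\tag{6}$$

$$\frac1M\sum_{k<M}\|\nabla\ell(\theta_k)\|\le\frac{3\eta}2+\frac2M\sum_{k<M}e_k.\tag{7}$$

*Proof.* We have $\|\widehat\Gamma_k-\nabla\ell(\theta_k)\|\le e_k$. Therefore

$$\big\langle\nabla\ell(\theta_k),\widehat\Gamma_k/\|\widehat\Gamma_k\|\big\rangle\ge\|\widehat\Gamma_k\|-e_k\ge\|\nabla\ell(\theta_k)\|-2e_k,$$

including when $\widehat\Gamma_k=0$. Smoothness of $\ell$ gives (6). Summing over $k$ and using $\Delta\le M\eta^2$ gives (7). ∎

## C Proofs of the upper bounds

### C.1 Proof of Proposition 4.1: tracking

The last island is read at time $1+2\lfloor(M-1)/J\rfloor$. Since $J\ge v/(2\eta)$, this is at most $1+4M\eta/v$.

**Reduction to a fixed path.** Fix $k$ and put $L=\lfloor k/J\rfloor$. Condition on the initial points, Brownian motions and resampling variables of islands $0,\dots,k-1$. This fixes $\vartheta_0,\dots,\vartheta_L$ and $\theta_k$, and leaves the randomness of island $k$ unchanged. Consecutive points of this list are within distance $v$.

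Write $\pi_j=\pi(\vartheta_j)$. For $j<L$, let $w_j=d\pi_{j+1}/d\pi_j$, and let $\mathsf P_j$ be the time-$2$ Langevin kernel of $\pi_{j+1}$. Let $w=d\pi(\theta_k)/d\pi_L$. Define vector-valued functions $f_j$ and scalar envelopes $\bar f_j\ge\|f_j\|$ by

$$f_L=w\cdot\big(1,\ \Phi^{\theta_k}-m(\theta_k)\big),\qquad\bar f_L=\|f_L\|,\qquad f_j=w_j\mathsf P_jf_{j+1},\qquad\bar f_j=w_j\mathsf P_j\bar f_{j+1}.$$

Invariance of $\pi_{j+1}$ gives $\pi_j(f_j)=(1,0)$ and $\pi_j(\bar f_j)=\pi_L(\bar f_L)\le\sqrt2$ for all $j$.

**Stability.** Let $\beta=\sqrt2\,e^{9v^2/4}$. We claim that

$$\|\bar f_j\|_{L^2(\pi_j)}\le\beta\qquad(0\le j\le L).\tag{8}$$

By Cauchy–Schwarz under $\pi(\theta_k)$, Lemma B.1 and (A2),

$$\pi_L(\bar f_L^2)=\mathbb E_{\pi(\theta_k)}\big[w\,(1+\|\Phi^{\theta_k}-m(\theta_k)\|^2)\big]\le2\,\pi_L(w^3)^{1/2}\le\beta^2.$$

Suppose (8) holds at $j+1$. With all norms taken under $\pi_{j+1}$,

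$$\begin{aligned}\pi_j(\bar f_j^2)=\pi_{j+1}\big(w_j(\mathsf P_j\bar f_{j+1})^2\big)&\le\pi_j(w_j^3)^{1/2}\,\|\mathsf P_j\bar f_{j+1}\|_4^2\\&\le e^{9v^2/4}\|\bar f_{j+1}\|_{4/3}^2\le e^{9v^2/4}\|\bar f_{j+1}\|_1\|\bar f_{j+1}\|_2\le\beta^2.\end{aligned}$$

The three main steps are Cauchy–Schwarz, hypercontractivity and Hölder's inequality. This proves (8).

**Particle error.** Let $\hat p_j$ be the empirical measure of island $k$ at time $1+2j$, before resampling. Let $\mathcal F_j$ be its history up to that point, with $\mathcal F_{-1}$ trivial. Set

$$\zeta_j=\prod_{i<j}\hat p_i(w_i),\qquad\gamma_j=\zeta_j\hat p_j.$$

The points of $\hat p_0$ are i.i.d. with law $\pi_0$. Given $\mathcal F_j$, those of $\hat p_{j+1}$ are i.i.d. with law $f\mapsto\hat p_j(w_j\mathsf P_jf)/\hat p_j(w_j)$. Hence

$$\mathbb E[\gamma_{j+1}(f)\mid\mathcal F_j]=\gamma_j(w_j\mathsf P_jf).$$

By induction $\mathbb E\gamma_j(f)=\pi_j(f)$, and in particular $\mathbb E\zeta_j=1$.

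It follows that $\gamma_L(f_L)-(1,0)=\sum_{j=0}^L\delta_j$, where $\delta_j=\gamma_j(f_j)-\mathbb E[\gamma_j(f_j)\mid\mathcal F_{j-1}]$. Since $\zeta_j$ is $\mathcal F_{j-1}$-measurable,

$$\mathbb E[\|\delta_j\|^2\mid\mathcal F_{j-1}]\le\frac{\zeta_j}N\,\mathbb E[\gamma_j(\bar f_j^2)\mid\mathcal F_{j-1}].$$

For $b>0$, the variables $\delta_j\mathbf 1_{\{\zeta_j\le b\}}$ are martingale increments. By (8), each has second moment at most $b\beta^2/N$. Also $\mathbb P(\zeta_j>b)\le1/b$. As $L+1\le M$, Chebyshev's inequality gives

$$\mathbb P\big(\|\gamma_L(f_L)-(1,0)\|>\eta/2\big)\le\inf_{b>0}\Big(\frac Mb+\frac{4Mb\beta^2}{N\eta^2}\Big)=\frac{4M\beta}{\eta\sqrt N}.$$

The error $\hat m_k-m(\theta_k)$ is the second component of $\gamma_L(f_L)$ divided by the first. Outside the event above, its norm is at most $(\eta/2)/(1-\eta/2)\le\eta$. A union bound over $k$ concludes the proof. ∎

### C.2 Proofs of the upper bound in Theorem 3.1 and of Corollary 3.1

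Run (4) with Algorithm 1, taking $N=\lfloor n/M\rfloor$ and $v^2=(\log n)/45$. By (3), $M\le C\varepsilon^{-3}$. Since $n\ge\varepsilon^{-20}$, the failure probability in Proposition 4.1 is at most

$$CM^{5/2}\varepsilon^{-1}n^{-9/20}\le C\varepsilon^{-17/2}\varepsilon^9\le1/10.$$

Outside this event, (7) bounds the average gradient norm by $7\eta/2=0.175\,\varepsilon$. By Markov's inequality, the output fails with total probability at most $0.275$. The horizon is at most $1+C\Delta/(\varepsilon\sqrt{\log n})$. The additive $1$ is absorbed because $\log n\le c\Delta^2/\varepsilon^2$. ∎

For Corollary 3.1, let $M'=\lfloor\sqrt{8\Delta/\nu}/\eta\rfloor+1$. Run the same algorithm for $\min(M,M')$ steps, and return the iterate with the smallest $\|\widehat\Gamma_k\|$. With probability at least $9/10$, all $e_k\le\eta$. We work on this event.

Put $\Delta_k=\ell(\theta_k)-\inf\ell$. If $\|\nabla\ell(\theta_k)\|\ge5\eta$, then (6) gives

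$$\Delta_{k+1}\le\Delta_k-\tfrac\eta2\|\nabla\ell(\theta_k)\|\le\Delta_k-\eta\sqrt{\nu\Delta_k/2},$$

so $\sqrt{\Delta_{k+1}}\le\sqrt{\Delta_k}-\eta\sqrt{\nu/8}$. This cannot hold for all $k<M'$. If $M'\le M$, some visited iterate therefore has gradient norm below $5\eta$. If $M<M'$, the same follows from (7).

The returned iterate thus has gradient norm at most $7\eta<\varepsilon$. The horizon is at most $1+4M'\eta/v\le1+C\sqrt{\Delta/(\nu\log n)}$. ∎

### C.3 Proof of Proposition 4.2: the pool

Let $\Lambda=C_0\log(Q+S+2)$ for a large universal $C_0$. Set $\delta=1/(2\sqrt\Lambda)$ and $k=\lceil e^4\Lambda\rceil$.

**Filling the pool.** We maintain an anchor $\vartheta$, initially $\theta_0$, and a pool of unused points. If a requested parameter is farther than $\delta$ from the anchor, it becomes the anchor and the pool is emptied. This happens at most $S/\delta$ times.

When a point is needed and the pool is empty, we start all particles from fresh draws of $\pi(\theta_0)$ and run them at $\vartheta$ for time $\lceil\Lambda\rceil$. Their endpoints form the new pool. Given the past, these points are independent. Since $\|\vartheta-\theta_0\|\le S$, Lemma B.1, entropy decay and Pinsker's inequality put each of their laws within total variation $Se^{-\Lambda}$ of $\pi(\vartheta)$.

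**Serving a request at $\theta$.** Let $U=V(\cdot,\theta)-V(\cdot,\vartheta)$ and take unused points $\xi_0,\dots,\xi_k$. For $i\ge1$, accept $\xi_i$ independently with probability $\min(1,e^{U(\xi_0)-U(\xi_i)-2})$. Return the first accepted point, or $\xi_0$ if there is none. All $k+1$ points count as used.

Suppose first that the $\xi_i$ have law exactly $\pi(\vartheta)$. Let $E=\{|U-\mathbb E_{\pi(\vartheta)}U|\le1\}$. The means of $U$ under $\pi(\vartheta)$ and $\pi(\theta)$ differ by at most $\delta^2\le1/4$. Herbst's bound therefore gives $E^c$ probability at most $2e^{-\Lambda}$ under both laws.

Condition on all $\xi_i$ lying in $E$. The acceptance probabilities then lie in $[e^{-4},1]$, and given $\xi_0$ they are proportional to $e^{-U(\xi_i)}$. With probability at least $1-e^{-\Lambda}$ some point is accepted, and the returned point then has law $\pi(\theta)$ conditioned on $E$.

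Given all previously used points, the returned law is thus within total variation

$$(k+1)(S+2)e^{-\Lambda}+3e^{-\Lambda}$$

of $\pi(\theta)$. For large $C_0$ this is at most $1/(10Q)$. Coupling the requests one at a time gives total error at most $1/10$.

**Time.** There are at most $1+S/\delta+Q(k+1)/n$ refills, each lasting $\lceil\Lambda\rceil$. ∎

### C.4 Proofs of Lemma 4.1 and Theorem 3.2

**Mean of the increment estimator.** Let $q(x,x')$ be the joint density of $(X,X')$, and let $\tilde q(x,x')=q(x',x)$. Put $Y=U(x)-U(x')$ and $f=\Phi^\theta(x')-\Phi^\theta(x)$. Then $q/\tilde q=e^Y$, and both $f$ and $Y$ are antisymmetric. Hence

$$\int fq=\frac12\int f\,(q-\tilde q)=\frac12\int f\tanh(Y/2)\,(q+\tilde q)=\int f\tanh(Y/2)\,q.$$

Substituting in (5) gives $\mathbb E\,\mathsf D=m(\theta')-m(\theta)$.

**Second moment.** By (A2), Cauchy–Schwarz and Lemma B.1,

$$\|m(\theta')-m(\theta)\|\le\eta+(e^{2\eta^2}-1)^{1/2}\le1.$$

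Inserting $\Phi^{\theta'}(X')$, $m(\theta')$ and $m(\theta)$ into $f$ gives $\|f\|_{L^4(q)}\le\eta+3\le4$. Herbst's bound and Lemma B.1 give $\|Y\|_{L^4(q)}\le4\eta+\eta^2\le5\eta$. Since $|\tanh(Y/2)|\le|Y|/2$, we obtain $\|\mathsf D\|_{L^2}\le\eta+10\eta$. This proves Lemma 4.1. ∎

**Proof of Theorem 3.2.** Suppose first that Algorithm 2 receives exact samples. Between consecutive multiples of $I$, the error $\hat m_k-m(\theta_k)$ is a martingale by Lemma 4.1. Therefore

$$\mathbb Ee_k^2\le\frac{\eta^2}2+I\cdot\frac{121\eta^2}{242I}=\eta^2.$$

By (7) and Markov's inequality, the output fails with probability at most $0.175$.

The algorithm makes $Q\le CM/\eta\le C\Delta/\varepsilon^3$ requests, along a path of length $S\le M\eta\le C\Delta/\varepsilon$. Proposition 4.2 adds at most $1/10$ to the failure probability. By (3), $\log(Q+S+2)\le C\log(1/\varepsilon)$, which gives the stated horizon. ∎

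## D Proofs of the lower bounds

### D.1 Proof of Proposition 3.1: unweighted case

Choose a smooth function $g$ with $0\le g''\le1$, such that $g'=-2\varepsilon$ on $(-\infty,\Delta/(4\varepsilon)]$ and $g'=0$ beyond $\Delta/(4\varepsilon)+1$. Let

$$V(x,\theta)=\tfrac12(x-\theta/2)^2+g(\theta),\qquad\theta_0=0.$$

Then $\ell=-\log Z_\theta$ equals $g$ up to a constant. The usual gradient $\mathbb E_{\pi(\theta)}\nabla_2V$ has the form (1), with $\Phi^\theta(x)=\frac12(\theta/2-x)$ and $H_\theta(y)=g'(\theta)+y$. The gap is at most $\Delta/2+2\varepsilon\le\Delta$, and the other conditions of Definition 2.1 are immediate.

Let $b_t=\theta_t/2-\mathbb EX_t$. As long as $\theta_t\le\Delta/(4\varepsilon)$, the flow (2) gives

$$\frac d{dt}\mathbb EX_t=b_t,\qquad\dot b_t=\frac{\alpha_t}4(4\varepsilon-b_t)-b_t,\qquad b_0=0.$$

Thus $0\le b_t\le4\varepsilon$ for every schedule, and $\theta_t=2(b_t+\mathbb EX_t)\le8\varepsilon(1+t)$. The parameter cannot pass $\Delta/(4\varepsilon)$ before time $\Delta/(32\varepsilon^2)-1$. ∎

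### D.2 Proof of Theorem 3.3: all Langevin methods

**Roadmap of the proof.** We hide $K$ sign vectors in a reward function. An $\varepsilon$-stationary point must be aligned with all of them. A particle learns about one vector only where it correlates with the previous one, and even there it sees a weakly biased copy. We then bound how fast a controlled diffusion can build up correlation and collect copies.

#### D.2.1 The hard problems

**Fixed functions.** Let $u(t)=a\tanh(t/a)$ and $\tau(t)=\mathbb E\tanh(u(t)+\xi)$, where $\xi\sim\mathcal N(0,1)$. Fix $a\ge1$ large enough that $\tau(a)\ge0.9$. Then $|u|\le a$, $0<u'\le1$ and $|u''|\le1$. The function $\tau$ is odd with $\tau'>0$. Put

$$c_1=\tfrac18\min_{|t|\le a}\tau'(t),\qquad A=7/c_1.$$

Fix a smooth nondecreasing $\psi$ that equals $0$ on $(-\infty,1/4]$ and $1$ on $[1/2,\infty)$. Since $\psi\ge0$, Taylor's formula gives $\psi'^2\le2\|\psi''\|_\infty\psi$.

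**Parameters.** Set

$$\rho=C_1\varepsilon,\qquad r=\lceil C_2\log(n/\varepsilon)\rceil,\qquad\lambda=A\varepsilon\sqrt r,\qquad K=\lfloor\Delta/(6\lambda)\rfloor.$$

The constant $C_1\ge1$, and the constants $\delta_0$ and $h$ below, are chosen first. Then $C_2$ is taken large. Finally $c$ and $\varepsilon_0$ are taken small enough that $\rho\le1/2$ and $K\ge2$.

**Gibbs family.** The state is $(x,z)$, with $x=(x_1,\dots,x_K)\in(\mathbb R^r)^K$ and $z\in\mathbb R^r$. The parameter $\theta\in(\mathbb R^r)^K$ starts at $0$ and has coordinates $\theta_{jk}$. Let

$$V(x,z,\theta)=\tfrac12\|x-u(\theta)\|^2+\tfrac12\|z\|^2.$$

This satisfies (A1).

**Hidden variables.** Draw $s_1,\dots,s_K$ independently and uniformly from $\{\pm1\}^r$. For each $j$ and each orthant $o\in\{\pm1\}^r$, draw $\omega_j(o)\in\{\pm1\}^r$ with mean $\rho s_j$. All entries of these tables are independent given $s$.

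**Reward.** Define

$$y_j(x)=\tfrac1r\langle s_j,\tanh x_j\rangle,\qquad\psi_j=\psi(y_j),\qquad\psi_0=1,\qquad\Pi_j=\prod_{l=j+1}^K(1-\psi_l).$$

For $e\in(\mathbb R^r)^K$, let

$$R_0(x)=\sum_{j=1}^K\psi_{j-1}(1+y_j),\qquad F_e(x)=\sum_{j=1}^K\psi_{j-1}\Pi_{j-1}\,\tfrac1r\langle e_j,\tanh x_j\rangle.$$

Let $\chi(z)=\prod_k\chi_1(z_k)$, where $\chi_1:\mathbb R\to[0,1]$ is smooth and even, vanishes for $|t|\le1/(4r)$, and equals $1$ for $|t|\ge1/(2r)$. A union bound shows that the standard Gaussian mean $\bar\chi$ of $\chi$ is at least $1/2$. With $e_j(o)=\omega_j(o)/\rho-s_j$, set

$$R(x,z)=\lambda\chi(z)\big(R_0(x)+F_{e(\operatorname{sgn}z)}(x)\big).\tag{9}$$

This function is smooth because $\chi$ vanishes near the boundaries of the orthants. The objective is

$$\ell(\theta)=g(\theta)-\mathbb E_{\pi(\theta)}R,\qquad g(\theta)=\frac{c_1\lambda}{2ar}\|\theta\|^2.$$

It has the form (1), with $\Phi^\theta=-u'(\theta)\odot\nabla_xR$ and $H_\theta(y)=\nabla g(\theta)+y$. Neither $V$ nor $H$ depends on the hidden variables.

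#### D.2.2 Regularity and stationary points

**Lemma D.1.** *We have $\|\nabla R_0\|\le C\sqrt{K/r}$, $|F_e|\le\|e\|_\infty$ and $\|\nabla F_e\|\le C\|e\|_\infty/\sqrt r$.*

*Proof.* Since $\|\nabla y_j\|\le r^{-1/2}$, each block of $\nabla R_0$ has norm at most $(1+2\|\psi'\|_\infty)r^{-1/2}$.

For $F_e$, assume $\|e\|_\infty\le1$. Telescoping gives $\sum_{l=0}^i\psi_l\Pi_l=\Pi_i\le1$, so $|F_e|\le1$. Only the terms with $j\le i+1$ involve $\psi_i$. Their sum is affine in $\psi_i$, and it is bounded in absolute value by $\Pi_i$ for every $\psi_i\in[0,1]$. Its slope is therefore at most $2\Pi_i$ in absolute value. Thus

$$\sqrt r\,\|\nabla_{x_i}F_e\|\le\psi_{i-1}\Pi_{i-1}+2\psi'(y_i)\Pi_i.$$

Squaring, summing and using $\psi'^2\le C\psi$, we get $r\|\nabla F_e\|^2\le C\sum_{i=0}^K\psi_i\Pi_i=C$. ∎

Let $\bar e=2^{-r}\sum_oe(o)$. Call the problem *balanced* if $\|\bar e\|_\infty\le\delta_0$, for a small universal $\delta_0\le1$. By Hoeffding's inequality, this fails with probability at most $2Kr\exp(-2^r\rho^2\delta_0^2/2)$. This is below $1/10$ for large $C_2$, since $K\le\varepsilon^{-2}$.

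Under the Gaussian law, $\chi(z)$ and $\operatorname{sgn}z$ are independent. With $\xi$ standard Gaussian,

$$\ell(\theta)=\underbrace{g(\theta)-\lambda\bar\chi\,\mathbb ER_0(u(\theta)+\xi)}_{\ell_0(\theta)}-\lambda\bar\chi\,\mathbb EF_{\bar e}(u(\theta)+\xi).\tag{10}$$

**Lemma D.2.** *Every balanced problem belongs to $\mathcal G(\Delta)$.*

*Proof.* Lemma D.1 and $\|e(o)\|_\infty\le2/\rho$ give

$$\|\nabla_xR\|\le CA\big(\varepsilon\sqrt K+1/C_1\big).$$

By (3), $\varepsilon^2K\le1/(6A\sqrt r)$. Hence $\|\nabla_xR\|\le1/4$ for large $C_1$ and $C_2$, and (A2) follows.

The Gaussian convolution of a vector field bounded by $1/4$ is $1/4$-Lipschitz, as one sees by differentiating the Gaussian density. So $\nabla\ell$ has Lipschitz constant at most $c_1\lambda/(ar)+1/4+1/4\le1$.

Finally, (10) gives $|\ell-g|\le\lambda(2K+1)\le3\lambda K$. Since $g\ge0=g(0)$, the gap is at most $6\lambda K\le\Delta$. ∎

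Call block $j$ of $\theta$ *aligned* if $s_{jk}\theta_{jk}>a$ for at least $0.9r$ indices $k$.

**Lemma D.3.** *In a balanced problem, $\|\nabla\ell(\theta)\|\le\varepsilon$ implies that every block is aligned.*

*Proof.* Let $\bar y_j$ and $\bar\psi_j$ be the means of $y_j$ and $\psi_j$ under $\pi(\theta)$. If block $j$ is aligned, then

$$\bar y_j=\frac1r\sum_k\tau(s_{jk}\theta_{jk})\ge0.81-0.1=0.71.$$

The variance of $y_j$ is at most $1/r$. For $r\ge46$, Chebyshev's inequality gives $\mathbb P(y_j\ge1/2)\ge1/2$, and so $\bar\psi_j\ge1/2$.

Suppose some block is not aligned, and let $j$ be the first such block. Then $\bar\psi_{j-1}\ge1/2$. By independence of the blocks,

$$\ell_0=g-\lambda\bar\chi\sum_i\bar\psi_{i-1}(1+\bar y_i).$$

We have $s_{jk}\partial_{jk}\bar\psi_j\ge0$ and $1+\bar y_i\ge0$. Therefore

$$-s_{jk}\partial_{jk}\ell_0\ge\frac\lambda r\Big(\frac14\tau'(\theta_{jk})-\frac{c_1}a\,s_{jk}\theta_{jk}\Big).$$

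The bracket is at least $2c_1-c_1$ when $|\theta_{jk}|\le a$, and at least $c_1$ when $s_{jk}\theta_{jk}<-a$. More than $r/10$ indices fall into these two cases. Hence

$$\|\nabla\ell_0\|\ge c_1\lambda/\sqrt{10r}>2\varepsilon.$$

By Lemma D.1, the last term of (10) has gradient norm at most $CA\delta_0\varepsilon$, which is below $\varepsilon$ for small $\delta_0$. So $\|\nabla\ell(\theta)\|>\varepsilon$. ∎

#### D.2.3 Motion of a controlled particle

Divide time into *slots* of length $h$, where $h$ is a small universal constant and $1/h$ is an integer. Slots are closed intervals, and relocations take place between them. An observation made just before a relocation belongs to the earlier slot, and one made just after belongs to the later slot. Divide each slot into $r^3$ equal *subslots*.

On a slot or subslot $[t_0,t_0+h']$, each coordinate of a particle satisfies

$$X_t=e^{-(t-t_0)}X_{t_0}+\int_{t_0}^te^{-(t-t')}u(\vartheta_{t'})\,dt'+W_t,\qquad W_t=\sqrt2\int_{t_0}^te^{-(t-t')}dB_{t'}.\tag{11}$$

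The control term is absent for the coordinates of $z$. Let $W^*=\sup_t|W_t|$. Integration by parts gives $W^*\le2\sqrt2\sup_t|B_t-B_{t_0}|$, and hence

$$\mathbb P(W^*\ge b)\le2e^{-b^2/(16h')}.$$

Choose $h\le1/512$ so small that $(1+a)h\le1/16$ and that $\mathbb Ee^{32W^*}\le\exp(1)$ on a slot. Consider two events, both determined by the Brownian motions alone.

* **(E1)** For every particle, slot and block of $x$, the average of $W^*$ over the $r$ coordinates of the block is at most $1/16$. By Markov's inequality for the exponential moment, each of these conditions fails with probability at most $e^{-r}$.
* **(E2)** For every particle, subslot and coordinate of $z$, we have $W^*<1/(4r)$. Each of these conditions fails with probability at most $2e^{-r/(256h)}\le2e^{-2r}$.

**Lemma D.4.** *On (E1) and (E2), the following hold for all controls and all starting points.*

1) *If $y_j<1/8$ at the start of a slot, then $y_j<1/4$ throughout the slot.*
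2) *Let $o=\operatorname{sgn}z$ at the start of a subslot. At every time in the subslot, either $z$ lies in the interior of the orthant $o$, or $\chi$ vanishes near $z$.*

*Proof.* Since $|y\tanh'(y)|\le1$ for all $y$, we have $|\tanh(e^{-t}x)-\tanh x|\le t$ for all $x$ and $t\ge0$. By (11), each coordinate of $\tanh x_j$ changes by at most $(1+a)h+W^*$ during a slot. Averaging over the block proves 1).

By (11) and (E2), a coordinate of $z$ that starts nonnegative stays above $-1/(4r)$, and one that starts negative stays below $1/(4r)$. If $z$ is not in the interior of $o$, some coordinate therefore has modulus less than $1/(4r)$. This proves 2). ∎

#### D.2.4 Information gathered by a method

Group the slots into consecutive *phases* of

$$D=1+\Big\lfloor\frac1{2048\,\rho^2nr^3}\Big\rfloor$$

slots each. Fix a method with horizon $T<(K-1)Dh$. It stops within the first $K-1$ phases, and we impose (E1) and (E2) only on these phases.

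**A surrogate run.** Let $R^{j,o}$ be obtained from (9) by replacing $\operatorname{sgn}z$ with $o$, and $\psi_i$ with $0$ for every $i\ge j$. The terms of index larger than $j$ disappear. The two terms of index $j$ add up to

$$\lambda\chi(z)\,\psi_{j-1}\Big(1+\frac1{r\rho}\langle\omega_j(o),\tanh x_j\rangle\Big),$$

in which $s_j$ has cancelled. So $R^{j,o}$ is determined by $(s_i,\omega_i)_{i<j}$ and the single row $\omega_j(o)$.

In the surrogate run, observations made during phase $j$ are computed from $R^{j,o}$, where $o$ is the orthant of the observing particle at the start of the current subslot. The seed, the Brownian motions and the draws from $\pi(\theta_0)$ are those of the true run. We extend the method measurably, in any way, to observation histories that no problem produces. Consider one more event.

* **(E3)** In the surrogate run, at the start of each slot of each phase $j$, every particle has $y_i<1/8$ for all $i\ge j$.

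On (E1)–(E3), Lemma D.4 shows that $R=R^{j,o}$ near every point observed in the surrogate run. The surrogate observations are then the true ones. By induction over the decision times, the two runs coincide.

**Probability of (E3).** Fix a particle and a slot of phase $j$, and let $x$ be the particle's position at the start of that slot.

If $i>j$, then $x$ is independent of $s_i$. Hoeffding's inequality gives $\mathbb P(y_i(x)\ge1/8)\le e^{-r/128}$.

Now let $i=j$. The table $\omega_j$ is not used before phase $j$, and each particle uses one row per subslot. So $x$ depends on $(s_j,\omega_j)$ through at most

$$N_0=nr^3(D-1)\le\frac1{2048\rho^2}$$

rows. Given $s_j$, the rows are i.i.d. We may therefore generate them in order of first use from an i.i.d. sequence $\omega^{(1)},\omega^{(2)},\dots$, without changing the joint law of $s_j$ and the run.

Condition on $\omega^{(1)},\dots,\omega^{(N_0)}$ and on all randomness unrelated to $(s_j,\omega_j)$. This fixes $x$. The coordinates $s_{jk}$ remain independent, with conditional means $\mu_k$. Each $\mu_k$ is a function of the $k$th coordinates of the $N_0$ rows, so the $\mu_k$ are i.i.d.

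Let $q_\pm$ be the law on $\{\pm1\}$ with mean $\pm\rho$. Then $\mathrm{KL}(q_+\|q_-)=\rho\log\frac{1+\rho}{1-\rho}\le4\rho^2$. Bayes' formula and Pinsker's inequality give

$$\mathbb E|\mu_k|=\mathrm{TV}\big(q_+^{\otimes N_0},q_-^{\otimes N_0}\big)\le\rho\sqrt{2N_0}\le\frac1{32}.$$

Moreover,

$$y_j(x)\le\frac1r\sum_k|\mu_k|+\frac1r\sum_k(s_{jk}-\mu_k)\tanh x_{jk}.$$

Apply Hoeffding's inequality to the first term, and conditionally to the second. Each is at least $1/16$ with probability at most $e^{-r/512}$. Hence $\mathbb P(y_j(x)\ge1/8)\le2e^{-r/512}$.

**Conclusion.** Since $K,D\le\varepsilon^{-2}$, a union bound shows that one of (E1)–(E3) fails with probability at most

$$Cn\varepsilon^{-6}r^4e^{-r/512}\le1/20$$

for large $C_2$.

The output of the surrogate run is independent of $s_K$. If its last block is aligned, then the sign vector of that block has inner product at least $0.8r$ with $s_K$. This has probability at most $e^{-0.32r}\le1/20$.

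By Lemma D.3, the probability that the problem is balanced and the true output is $\varepsilon$-stationary is therefore at most $1/10$. By Lemma D.2, a method that succeeds with probability $2/3$ throughout $\mathcal G(\Delta)$ would make this probability at least $\frac9{10}\cdot\frac23$. No method with horizon below $(K-1)Dh$ can do so, and

$$T^\star(\varepsilon,n)\ge(K-1)Dh\ge\frac{c\,\Delta}{\varepsilon\sqrt r}\Big(1+\frac1{n\varepsilon^2r^3}\Big).$$

This proves Theorem 3.3. When $n\ge\varepsilon^{-20}$ we have $r\le C\log n$, which gives the lower bound in Theorem 3.1. ∎
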